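# Co-Training and Self-Training Under Expansion Using ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic goal of semi-supervised learning is to turn a weak predictor into an accurate one by making different views of an unlabeled example agree. Balcan, Blum and Yang (2004) showed that this is possible when the data distribution *expands*. However, their algorithm needs base learners that are never confident and wrong, and such learners do not exist even for halfplanes. Later analyses of self-training allow general classes, but they describe the minimizer of a consistency objective and give no algorithm for finding it. Can learning under expansion be reduced to ordinary supervised learning for every hypothesis class?

We show that it can, with polynomially many calls to an ERM oracle. Given expansion $\alpha$ and a teacher with advantage $\gamma$, our algorithm uses no true labels and has error $O(\mathsf{OPT}/(\alpha\gamma))+\varepsilon$, which is optimal up to a constant. Next, for data made of large groups, we remove the factor $1/\gamma$ and make the number of calls polylogarithmic in $1/\varepsilon$. Finally, a statistical query lower bound shows that tolerance to random label noise, which suffices for independent views, does not suffice under expansion.

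## 1 Introduction

Unlabeled examples often come with several views that share a label, such as the text of a web page and the links to it, or many augmentations of one image. Co-training and self-training start from a weak predictor and repeatedly retrain a supervised learner, so that what is known about one view spreads to the others.

Blum and Mitchell (1998) gave the first guarantee. If the views are independent given the label, any learner that tolerates random classification noise can make a weak predictor accurate. Independence is rarely plausible, and Balcan, Blum and Yang (2004) replaced it by *expansion*, which asks only that a class cannot be cut into two large parts without splitting the views of many examples. In exchange, their base learners must learn from positive data alone. This excludes most classes regardless of running time, and they analyze other learners only heuristically. Efficient co-training without independence was later posed as an open problem for concrete classes (Blum and Balcan, 2007).

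Expansion also underlies the recent theory of self-training (Wei et al., 2021; Cai et al., 2021). These results allow general classes, but they assume that one can minimize the probability that *some* view of an example disagrees with another. That objective is not a supervised learning problem. So it has remained open whether repeated supervised training can attain the guarantees.

**Our Contributions.** We answer this question with an idea from adversarial robustness. Ahmadi, Blum, Montasser and Stangl (2023), building on Feige, Mansour and Schapire (2015), control a worst-case-over-perturbations loss with a plain ERM oracle. Each example runs its own multiplicative weights over its perturbations, and the resulting hypotheses vote.

Their weights follow mistakes, which we cannot observe. We let each example weight *pairs* of its views by how much the current vote separates them. Expansion then forces the vote to be nearly constant within each group, and the teacher determines the constant.

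In Section 3 this gives a reduction for every class of finite dimension, any number of labels, and finitely many views (Theorem 1). In particular, it removes the positive-data assumption from the theorem of Balcan et al. (Corollary 2). In Section 4 we obtain sharper guarantees for large groups and prove lower bounds.

### 1.1 Related Work

**Co-training.** Blum and Mansour (2017) give a polynomial-time algorithm for homogeneous halfspaces with a margin on centered data. They assume weak dependence, which is stronger than expansion. Boosting with an agreement penalty appears in Collins and Singer (1999) and Leskes (2005), without guarantees under expansion.

**Self-training and label propagation.** Besides the works above, HaoChen et al. (2021) analyze the minimizer of a contrastive loss, and Lang et al. (2024) bound the error of a student that is assumed to be consistent. Frei et al. (2022) analyze an actual algorithm, for linear classifiers on certain mixture models. On an explicit graph, our objective is related to minimum-cut labeling (Blum and Chawla, 2001) and cut improvement (Andersen and Lang, 2008). In our setting the sampled examples may share no views, so labels must spread through the hypothesis class.

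**Robust learning.** Feige et al. (2015) and Ahmadi et al. (2023) require labeled data. Lange, Marcussen and Vasilyan (2026) use expected oscillation as a convex measure of inconsistency, as we do, for supervised learning under Gaussian marginals.

## 2 Setup and Notation

Let $\mathcal Z$ be a space of views and $\mathcal Y$ a set of $L\ge2$ labels. An example $x$ has a set $\mathcal U(x)\subseteq\mathcal Z$ of at most $k$ views, where $k\ge2$, and one distinguished view $x^\circ\in\mathcal U(x)$.

An unknown distribution generates triples $(G,x,\tilde y)$. The hidden *group* $G$ determines the true label $y=y_G$. The *teacher's label* is $\tilde y\in\mathcal Y\cup\{\perp\}$, where $\perp$ means abstention. The learner sees only i.i.d. pairs $(x_i,\tilde y_i)$, $i\le m$. There may be any number of groups, and $\Pr_G$ and $\mathbb E_G$ denote conditioning on the group. All sets are assumed measurable.

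A predictor $h:\mathcal Z\to\mathcal Y$ errs if it mislabels any view:
$$\mathrm{err}(h)=\Pr[\exists z\in\mathcal U(x):h(z)\ne y].$$
Let $\mathcal H$ have Natarajan dimension $d\ge1$, which is the VC dimension when $L=2$. Let $h^*\in\mathcal H$ attain $\mathsf{OPT}=\min_{h\in\mathcal H}\mathrm{err}(h)$.

**Definition 1 (Expansion).** The distribution has expansion $\alpha\in(0,1]$ if for every group $G$ and every $S\subseteq\mathcal Z$,
$$\Pr_G[\mathcal U(x)\text{ meets both }S\text{ and }\mathcal Z\setminus S]\ \ge\ \alpha\min\Big\{\Pr_G[\mathcal U(x)\subseteq S],\ \Pr_G[\mathcal U(x)\cap S=\emptyset]\Big\}.$$

For two views, this is the condition of Balcan et al. It also follows from $(1/2,1+\alpha)$-expansion in the sense of Wei et al., applied to the smaller of the two events on the right. A group consisting of a single example satisfies it trivially.

**Definition 2 (Advantage).** The teacher has advantage $\gamma\in(0,1]$ if $\Pr_G[\tilde y=y_G]\ge\Pr_G[\tilde y=\ell]+\gamma$ for every group $G$ and every $\ell\in\mathcal Y\setminus\{y_G\}$.

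An ERM oracle minimizes weighted 0-1 loss over $\mathcal H$ on a finite labeled set. One call minimizes any finite sum $\sum_z c(z,h(z))$: give the pair $(z,\ell)$ weight $\max_{\ell'}c(z,\ell')-c(z,\ell)$.

We identify $\mathcal Y$ with a subset of $\mathbb F_2^r$, where $r=\lceil\log_2L\rceil$. For $s\in\mathbb F_2^r$, let $A_s=\{\ell:\langle s,\ell\rangle=0\}$. We write $\mathbb E_s$ for the uniform average over $s$, and $u_+=\max\{u,0\}$. The notation $\tilde O$ hides factors polylogarithmic in its argument, $k$ and $L$.

## 3 Learning From a Weak Teacher Using an ERM Oracle

We begin with an example in which the usual procedure fails. That procedure copies each predicted label to all views, calls ERM, and repeats.

**Example 1.** There is one group, labeled $+$, and $\mathcal H$ contains all labelings. The view sets are $\{a_1,\dots,a_{k-1}\}$, $\{a_1,\dots,a_{k-1},b\}$ and $\{b\}$, with probabilities $1/2$, $1/4$ and $1/4$. The first listed view is distinguished, and the teacher labels it by $g$, where $g(a_i)=+$ and $g(b)=-$. Thus $\alpha=1$, $\gamma=1/2$ and $\mathsf{OPT}=0$.

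Divide each example's weight evenly among its views. Then $b$ gets label $+$ with weight $1/(4k)$ and label $-$ with weight $1/4$. ERM returns $g$ in every round, and $\mathrm{err}(g)=1/2$.

Algorithm 1 instead moves each example's weight toward the views that disagree.

> **Algorithm 1.** *Input:* the sample and parameters $\lambda,\theta,\xi\in(0,1]$.
>
> Set $T=\lceil4\ln(k^2/\xi)/\theta^2\rceil$. Set $w_1(i,s,z,z')=\xi/k^2$ for all $i$, $s$ and $z,z'\in\mathcal U(x_i)$. Write $D_h(s,z,z')=\mathbb 1[h(z)\in A_s]-\mathbb 1[h(z')\in A_s]$.
>
> For $t=1,\dots,T$:
>
> 1. Set $P_t(i,s,z,z')=w_t(i,s,z,z')\big/\big(1+\sum_{u,u'}w_t(i,s,u,u')\big)$.
> 2. Call ERM to find $h_t\in\mathcal H$ minimizing
> $$\mathrm{cost}_t(h)=\frac1m\sum_{i=1}^m\Big(\mathbb E_s\sum_{z,z'}P_t(i,s,z,z')D_h(s,z,z')-\lambda\mathbb 1[h(x_i^\circ)=\tilde y_i]\Big).$$
> 3. Set $w_{t+1}(i,s,z,z')=w_t(i,s,z,z')\big(1+\tfrac\theta2D_{h_t}(s,z,z')\big)$.
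>
> *Output:* the plurality vote $\hat h$ of $h_1,\dots,h_T$.

Outside the oracle, the algorithm takes time polynomial in $m,k,L,T$.

**Theorem 1.** *Suppose the distribution has expansion $\alpha$ and the teacher has advantage $\gamma$. For $\varepsilon,\delta\in(0,1)$, run Algorithm 1 with $\lambda=\alpha/64$ and $\theta=\xi=\alpha\gamma\varepsilon/420$. With*
$$T=O\Big(\frac{\ln(k/(\alpha\gamma\varepsilon))}{(\alpha\gamma\varepsilon)^2}\Big)\ \text{ERM calls and}\quad m=\tilde O\Big(\frac{d+\ln(1/\delta)}{(\alpha\gamma\varepsilon)^3}\Big)\ \text{examples,}$$
*its output satisfies, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat h)\le\frac{384\,\mathsf{OPT}}{\alpha\gamma}+\varepsilon.$$

**Corollary 2 (Co-training).** *Let examples be pairs $(x_1,x_2)$ with binary label $c_1(x_1)=c_2(x_2)$, where $c_i$ belongs to a class $\mathcal C_i$ of VC dimension at most $d$. Suppose that the positive examples have expansion $\alpha$. Suppose we are given sets $S_i\subseteq c_i^{-1}(+)$ such that a positive example has $x_1\in S_1$ or $x_2\in S_2$ with probability at least $\rho$. Then both views can be learned to error $\varepsilon$, with probability $1-\delta$, from $\mathrm{poly}(d,1/\alpha,1/\rho,1/\varepsilon,\ln(1/\delta))$ unlabeled examples and ERM calls for $\mathcal C_1$ and $\mathcal C_2$.*

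*Proof.* Let $\mathcal H=\mathcal C_1\times\mathcal C_2$ act on the disjoint union of the two view spaces. Its dimension is at most $2d$, and its ERM problem splits into one problem per view.

Make the positive examples one group, and make each negative example its own group. Set $\tilde y=+$ if $x_1\in S_1$ or $x_2\in S_2$. Otherwise set $\tilde y=-$ with probability $\rho/2$, and abstain with the remaining probability. This teacher has advantage $\rho/2$ on every group, and $\mathsf{OPT}=0$. Apply Theorem 1. ∎

**Remark 1.** The proof uses Definition 1 only for sets of the form "more than a given fraction of $h_1,\dots,h_T$ predict a label in $A$". The distribution may have sparse cuts that such votes cannot express.

### 3.1 Comparison with prior related work

Corollary 2 makes the same distributional assumptions as Balcan et al. (2004), including none on the negative examples. It applies to every VC class. For the special classes that can be learned from positive data, their algorithm remains useful, since such learning can be computationally easier than ERM.

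Cai et al. (2021) prove a bound of the same order as Theorem 1 for the exact solution of a consistency-constrained problem. Theorem 1 attains this order with supervised calls, and it does not need the true labeling to lie in $\mathcal H$. Our constant is larger and our view sets are finite, although $k$ enters the sample size and the number of calls only through logarithms. To our knowledge, no earlier oracle-efficient algorithm for general classes was known under expansion, even for two views and $\mathsf{OPT}=0$.

### 3.2 Proof of Theorem 1

We state four lemmas, prove them in the Appendix, and combine them here.

Let $F(z,\ell)$ be the fraction of $h_1,\dots,h_T$ that predict $\ell$ at $z$, with $F(z,\perp)=0$. Let $F^s(z)=\sum_{\ell\in A_s}F(z,\ell)$. For a real function $f$, let $\mathrm{osc}(f,x)=\max_{\mathcal U(x)}f-\min_{\mathcal U(x)}f$. Define
$$R_\theta(F)=\mathbb E\,\mathbb E_s\big(\mathrm{osc}(F^s,x)-\theta\big)_+,\qquad W(F)=\mathbb E\,F(x^\circ,\tilde y),\qquad M(F)=\mathbb E\max_{z\in\mathcal U(x)}\big(1-F(z,y)\big).$$
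These measure inconsistency, agreement with the teacher, and fractional error. A single hypothesis is treated as a unanimous vote. The sample averages are denoted $\hat R_\theta$, $\hat W$ and $\widehat{\mathrm{err}}$.

The first lemma says that the algorithm does as well as $h^*$ on a combination of the two observable quantities.

**Lemma 3.** *On every sample,* $\ \hat R_\theta(F)-\lambda\hat W(F)\le\widehat{\mathrm{err}}(h^*)-\lambda\hat W(h^*)+\xi$.

**Lemma 4 (Generalization).** *For some $m=\tilde O(T(d+\ln(1/\delta))/\xi)$, the following hold with probability at least $1-\delta$. First, $\widehat{\mathrm{err}}(h^*)\le2\,\mathsf{OPT}+\xi$. Second, every vote $F$ of $T$ hypotheses satisfies $\frac12R_\theta(F)\le\hat R_\theta(F)+\xi$ and $|W(F)-\hat W(F)|\le\theta$.*

Next, a function that varies little within examples varies little across a whole group.

**Lemma 5.** *For each group $G$ and each $f:\mathcal Z\to[0,1]$, there is $\nu\in[0,1]$ with*
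$$\mathbb E_G\max_{z\in\mathcal U(x)}|f(z)-\nu|\le\frac2\alpha\,\mathbb E_G\,\mathrm{osc}(f,x).$$

It follows that a consistent vote gains little by copying the teacher's mistakes.

**Lemma 6.** *Every vote satisfies* $\ \gamma M(F)\le W(h^*)-W(F)+\mathsf{OPT}+\frac{16}\alpha R_0(F)$.

*Proof of Theorem 1.* Lemmas 3 and 4 give
$$\tfrac12R_\theta(F)+\lambda\big(W(h^*)-W(F)\big)\le2\,\mathsf{OPT}+3\xi+2\lambda\theta.$$
Add $\lambda$ times the inequality of Lemma 6, and use $R_0\le R_\theta+\theta$. For any $\lambda\le\alpha/64$, we obtain
$$\tfrac14R_\theta(F)+\lambda\gamma M(F)\le3\,\mathsf{OPT}+3\xi+\frac{18\lambda\theta}\alpha.\tag{1}$$
We now round as Ahmadi et al. do. If $\hat h(z)\ne y$ then $F(z,y)\le1/2$, so $\mathrm{err}(\hat h)\le2M(F)$. With $\lambda=\alpha/64$, inequality (1) yields
$$\mathrm{err}(\hat h)\le\frac{384\,\mathsf{OPT}+384\xi+36\theta}{\alpha\gamma}=\frac{384\,\mathsf{OPT}}{\alpha\gamma}+\varepsilon.\qquad∎$$

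## 4 Sharper Guarantees and Their Limits

**Summary of Results.** Section 4.1 treats distributions whose groups are all large. Section 4.2 requires expansion only on the teacher's mistakes. Both use Algorithm 1 unchanged. Section 4.3 shows that the error bounds of Theorems 1 and 7 are optimal up to constants, and that tolerance to random noise cannot replace the oracle.

### 4.1 Polylogarithmically many calls for large groups

**Theorem 7.** *Assume expansion $\alpha$ and advantage $\gamma$, and suppose every group has probability at least $\pi$. Let $\mu>0$ satisfy $\mathsf{OPT}\le\mu\le\alpha\gamma\pi/6144$. With suitable parameters, Algorithm 1 uses*
$$T=O\Big(\frac{\ln(k/\mu)}{\alpha^2}\Big(\frac1{\gamma^2\pi^2}+\ln^2\frac1\mu\Big)\Big)\ \text{calls and}\quad m=\tilde O\Big(\frac{T(d+\ln(1/\delta))}\mu\Big)\ \text{examples.}$$
*With probability at least $1-\delta$, it achieves $\mathrm{err}(\hat h)=O(\mu/\alpha)$.*

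For example, if $\mathsf{OPT}=0$ and $\alpha,\gamma,\pi,\delta$ are constants, error $\varepsilon$ takes $\mathrm{polylog}(k/\varepsilon)$ calls and $\tilde O(d/\varepsilon)$ examples.

The gain comes from the extra $1$ in the normalization of Algorithm 1. It makes the additive error $\xi$ in Lemma 3 cost only a factor $\ln(1/\xi)$ in the number of rounds. The vote may still oscillate by $\theta$ on every example, but the next lemma shows that this rarely changes the winner.

**Lemma 8.** *Let $f:\mathcal Z\to[0,1]$ and $b(x)=\max_{\mathcal U(x)}f$. If $\Pr_G[b>1/4]\le1/2$, then for every $\beta\ge0$ and every integer $j\ge0$,*
$$\mathbb E_G\big(b-\tfrac14-j\beta\big)_+\le(1+\alpha)^{-j}+\frac2\alpha\,\mathbb E_G\big(\mathrm{osc}(f,x)-\beta\big)_+.$$

We also use Fourier inversion on $\mathbb F_2^r$. Since $2F^s(z)-1=\sum_\ell(-1)^{\langle s,\ell\rangle}F(z,\ell)$,
$$F(z,\ell)=\mathbb E_s\,(-1)^{\langle s,\ell\rangle}\big(2F^s(z)-1\big),\quad\text{and hence}\quad\mathrm{osc}(F(\cdot,\ell),x)\le2\,\mathbb E_s\,\mathrm{osc}(F^s,x).\tag{2}$$

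*Proof of Theorem 7.* Let $j=\lceil\log_2(1/\mu)/\alpha\rceil$. Since $(1+\alpha)^{1/\alpha}\ge2$, we have $(1+\alpha)^{-j}\le\mu$. Take
$$\xi=\mu,\qquad\lambda=\frac{96\mu}{\gamma\pi}\le\frac\alpha{64},\qquad\theta=\min\Big\{\frac{\alpha\gamma\pi}{288},\ \frac1{16j}\Big\}.$$
These choices give the stated $T$ and $m$. The right side of (1) is at most $12\mu$. Therefore $R_\theta(F)\le48\mu$ and $M(F)\le\pi/8$.

Fix a group and let $f=1-F(\cdot,y_G)$. Then $\mathbb E_Gb\le M(F)/\pi\le1/8$, so Markov's inequality gives $\Pr_G[b>1/4]\le1/2$. By (2) and convexity,
$$\big(\mathrm{osc}(f,x)-2\theta\big)_+\le2\,\mathbb E_s\big(\mathrm{osc}(F^s,x)-\theta\big)_+.$$
Apply Lemma 8 with $\beta=2\theta$, noting that $j\beta\le1/8$, and average over groups. This gives
$$\mathbb E(b-3/8)_+\le\mu+4R_\theta(F)/\alpha.$$
Whenever $\hat h$ errs on $x$, we have $b(x)\ge1/2$. Hence $\mathrm{err}(\hat h)\le8\mu+1536\mu/\alpha$. ∎

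### 4.2 When only the teacher's mistakes expand

Wei et al. (2021) also study an assumption that concerns only small sets. Let $N(V)$ be the set of examples that share a view with some example in $V$.

**Theorem 9.** *Let $y$ and $\tilde y\in\mathcal Y$ be functions of $x$, and let $c>2$. Suppose that $\Pr[N(V)\mid y=\ell]\ge c\Pr[V\mid y=\ell]$ for every label $\ell$ and every set $V$ of examples of class $\ell$ that the teacher mislabels. Then, without assuming Definitions 1 and 2, the conclusion of Theorem 1 holds with $\alpha=1$ and $\gamma=1-2/c$.*

The pseudolabeling assumption of Wei et al. implies this condition with $c>3$. Their bound for the minimizer of their objective contains $2/(c-1)$ times the teacher's error. Theorem 9 gives $O(\mathsf{OPT})+\varepsilon$, with no such term.

### 4.3 Lower bounds

**Theorem 10.** *Fix $\alpha\in(0,1]$ and any learner, with unlimited samples and time.*

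1. *If $\gamma\le1/6$ and $0<\mu\le\alpha\gamma$, there is an instance with expansion $\alpha$, advantage $\gamma$ and $\mathsf{OPT}\le\mu$ on which the learner has error at least $\mu/(3\alpha\gamma)$ with probability at least $1/2$.*
2. *If $0<\mu\le\alpha/4$, there is an instance with expansion $\alpha$, advantage $1/2$, two groups of probability at least $3/8$, and $\mathsf{OPT}\le\mu$ on which the learner has error at least $\mu/\alpha$ with probability at least $1/2$.*

The oracle cannot simply be dropped. With $\mathcal U(x)=\{x\}$ and $\tilde y=y$, the guarantee of Theorem 1 is constant-factor agnostic learning. An obstacle remains even when $\mathsf{OPT}=0$. Disjunctions can be learned from statistical queries, and so under random noise (Kearns, 1998). This suffices for co-training with independent views, but under expansion we have the following bound. A statistical query of tolerance $\tau$ returns the mean of a $[-1,1]$-valued function of $(x,\tilde y)$ to within $\tau$.

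**Theorem 11.** *Let $\mathcal H$ be the monotone disjunctions on $n$ variables, and let $2\le t\le n$. There are $\binom nt$ instances with $k=2$, $\alpha=1/(t+1)$, $\gamma=1/4$ and $\mathsf{OPT}=0$ that have the following property. On a uniformly random one, for some valid query answers, any learner making $Q$ queries of tolerance $\tau$ achieves error below $2^{-t-1}$ with probability at most $(1+Qn/\tau^2)/\binom nt$.*

Taking $t=\lceil\log_2n\rceil$ rules out statistical query algorithms of complexity $\mathrm{poly}(n,1/\alpha,1/\gamma,1/\varepsilon)$.

## 5 Conclusion

Under expansion, a weak teacher and an ERM oracle suffice to learn any class of finite dimension without true labels, with the optimal dependence on $\mathsf{OPT}$ up to a constant. The algorithm is an iterated supervised fit in which each example keeps its own weights over pairs of views.

This is a reduction, so it runs in polynomial time only when the oracle does. We have not optimized the constants, and we do not claim that the sample size or the number of calls is optimal.

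## A Supplementary Materials

### A.1 Proof of Lemma 3

The update is that of Prod (Cesa-Bianchi et al., 2007), with a heavily weighted default expert as in Even-Dar et al. (2008).

Fix $i$ and $s$ and suppress them. Put $\eta=\theta/2$, $Z_t=1+\sum w_t$ and $g_t=\sum P_tD_{h_t}$, where the sums run over pairs of views. Then $Z_1\le1+\xi$ and $Z_{t+1}=Z_t(1+\eta g_t)$. Hence
$$\ln Z_{T+1}\le\xi+\eta\sum_tg_t.$$

Let $z$ maximize and $z'$ minimize $F^s$ on $\mathcal U(x_i)$. Then $\sum_tD_{h_t}(s,z,z')=T\,\mathrm{osc}(F^s,x_i)$. We bound $Z_{T+1}$ below by the weight of this pair and use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$:
$$\ln Z_{T+1}\ge-\ln\frac{k^2}\xi+\eta T\,\mathrm{osc}(F^s,x_i)-\eta^2T\ge\eta T\big(\mathrm{osc}(F^s,x_i)-\theta\big).$$
The last step uses $\ln(k^2/\xi)\le\eta^2T$. Also $\ln Z_{T+1}\ge0$ and $\eta T\ge1$. Therefore
$$\big(\mathrm{osc}(F^s,x_i)-\theta\big)_+\le\frac1T\sum_tg_t+\xi.$$

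Averaging over $i$ and $s$, and using the linearity of $\hat W$, gives
$$\hat R_\theta(F)-\lambda\hat W(F)\le\frac1T\sum_t\mathrm{cost}_t(h_t)+\xi\le\frac1T\sum_t\mathrm{cost}_t(h^*)+\xi.$$
The sum $\sum P_tD_{h^*}$ is at most $1$, and it vanishes when $h^*$ is correct on all of $\mathcal U(x_i)$. So $\mathrm{cost}_t(h^*)\le\widehat{\mathrm{err}}(h^*)-\lambda\hat W(h^*)$ for every $t$. ∎

### A.2 Proof of Lemma 4

We use two published results.

- A class of Natarajan dimension $d$ has at most $N^dL^{2d}$ restrictions to $N$ points (Natarajan, 1989).
- Consider a family of events with growth function $\Gamma$, and let $\kappa=4\ln(4\Gamma(2m)/\delta')/m$. With probability $1-\delta'$, every event has true and empirical probabilities satisfying $p-\hat p\le\sqrt{\kappa p}$, and hence $p\le2\hat p+\kappa$. Also with probability $1-\delta'$, every event has $|p-\hat p|=O(\sqrt\kappa)$. These are the Vapnik–Chervonenkis bounds; see Boucheron et al. (2005).

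Take $\delta'=\delta/3$. Consider the events $\{\mathrm{osc}(F^s,x)>u\}$, indexed by $F$, $s$ and $u\in[0,1]$. The oscillation takes at most $T+1$ values, so
$$\Gamma(2m)\le2L(T+1)\big((2mk)^dL^{2d}\big)^T.$$
The stated sample size makes $\kappa\le2\xi$. Integrating $p\le2\hat p+2\xi$ over $u\in[\theta,1]$ and averaging over $s$ gives the claim for $R_\theta$.

The events $\{h(x^\circ)=\tilde y\}$ have $\Gamma(2m)\le(2m)^dL^{2d}$. Since $T\ge\theta^{-2}$, the sample size gives $|W(h)-\hat W(h)|\le\theta$ for all $h\in\mathcal H$. Linearity extends this to votes.

Finally, Bernstein's inequality gives $\widehat{\mathrm{err}}(h^*)\le2\,\mathsf{OPT}+2\ln(3/\delta)/m$ with probability $1-\delta/3$. A union bound finishes the proof. ∎

### A.3 Proof of Lemma 5

This is a level-set argument of the kind used by Bobkov et al. (2000). Let $a(x)$ and $b(x)$ be the minimum and maximum of $f$ on $\mathcal U(x)$. Define
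$$p(t)=\Pr_G[a>t],\qquad q(t)=\Pr_G[b\le t],\qquad u(t)=\Pr_G[a\le t<b].$$
Expansion, applied to $S=\{f>t\}$, says that $u(t)\ge\alpha\min\{p(t),q(t)\}$.

Since $p-q$ is nonincreasing, there is $\nu\in[0,1]$ with $q\le p$ on $[0,\nu)$ and $p\le q$ on $(\nu,1]$. Then
$$\mathbb E_G(b-\nu)_+=\int_\nu^1(p+u)\le\frac2\alpha\int_\nu^1u,\qquad\mathbb E_G(\nu-a)_+=\int_0^\nu(q+u)\le\frac2\alpha\int_0^\nu u.$$
Add these inequalities. The claim follows because $\max_{\mathcal U(x)}|f-\nu|\le(b-\nu)_++(\nu-a)_+$ and $\int_0^1u=\mathbb E_G(b-a)$. ∎

### A.4 Proof of Lemma 6

The sets $A_s$ form a Hadamard output code (Langford and Beygelzimer, 2005), which lets us avoid a factor of $L$.

Fix $G$. Let $\nu_s$ be the constant that Lemma 5 gives for $F^s$, and set $v(\ell)=\mathbb E_s(-1)^{\langle s,\ell\rangle}(2\nu_s-1)$. By (2),
$$\mathbb E_G\max_{z\in\mathcal U(x),\,\ell}|F(z,\ell)-v(\ell)|\le2\,\mathbb E_s\mathbb E_G\max_{z\in\mathcal U(x)}|F^s(z)-\nu_s|\le\frac4\alpha\,\mathbb E_G\mathbb E_s\,\mathrm{osc}(F^s,x).$$

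Let $\bar F_G(\ell)=\mathbb E_GF(x^\circ,\ell)$, a probability vector on $\mathcal Y$. The left side above also bounds $\max_\ell|\bar F_G(\ell)-v(\ell)|$. Define
$$\Delta=\max_{z\in\mathcal U(x),\,\ell}|F(z,\ell)-\bar F_G(\ell)|.$$
The triangle inequality and an average over groups give $\mathbb E\Delta\le8R_0(F)/\alpha$.

By Definition 2,
$$\sum_{\ell\in\mathcal Y}\Pr_G[\tilde y=\ell]\,\bar F_G(\ell)\le\Pr_G[\tilde y=y_G]-\gamma\big(1-\bar F_G(y_G)\big).$$
Consequently,
$$W(F)\le\Pr[\tilde y=y]-\gamma\,\mathbb E\big(1-\bar F_G(y)\big)+\mathbb E\Delta.$$
We also have $\Pr[\tilde y=y]\le W(h^*)+\mathsf{OPT}$ and $M(F)\le\mathbb E(1-\bar F_G(y))+\mathbb E\Delta$. Together these give
$$\gamma M(F)\le W(h^*)-W(F)+\mathsf{OPT}+2\,\mathbb E\Delta.\qquad∎$$

### A.5 Proof of Lemma 8

We iterate expansion as in Alon and Milman (1985), keeping track of the excess oscillation. Use the notation of Section A.3.

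For $t\ge1/4$, the hypothesis gives $p(t)\le1/2\le q(t)$. Hence $\Pr_G[b>t]=p(t)+u(t)\ge(1+\alpha)p(t)$. Integrating from $t$ upward,
$$B(t):=\mathbb E_G(b-t)_+\ge(1+\alpha)\,\mathbb E_G(a-t)_+.$$

Let $e=\mathbb E_G(b-a-\beta)_+$. Since $(b-t-\beta)_+\le(a-t)_++(b-a-\beta)_+$, we get
$$B(t+\beta)\le\frac{B(t)}{1+\alpha}+e.$$
Iterate $j$ times from $B(1/4)\le1$, and use $\sum_{i\ge0}(1+\alpha)^{-i}\le2/\alpha$. ∎

### A.6 Proof of Theorem 9

The proof of Theorem 1 uses Definitions 1 and 2 only through Lemma 6. It therefore suffices to prove that inequality with $\alpha=1$ and $\gamma=1-2/c$.

On an example of class $y$, put $f=1-F(\cdot,y)$, and let $a$ and $b$ be its minimum and maximum on $\mathcal U(x)$. Then $\mathbb Eb=M(F)$. By (2), $\omega:=\mathbb E(b-a)\le2R_0(F)$.

Let $E$ be the event $\tilde y\ne y$. Within one class, take $V=E\cap\{a>t\}$. Every example of that class in $N(V)$ has $b>t$. Summing over classes gives $\Pr[b>t]\ge c\Pr[E,\,a>t]$. Integrating over $t$ gives $\mathbb E[a\mathbb 1_E]\le M(F)/c$.

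Now $F(x^\circ,\tilde y)$ equals $1-f(x^\circ)$ outside $E$ and is at most $f(x^\circ)$ on $E$. Thus
$$W(F)\le\Pr[\tilde y=y]-\mathbb Ef(x^\circ)+2\,\mathbb E[f(x^\circ)\mathbb 1_E]\le\Pr[\tilde y=y]-\big(M(F)-\omega\big)+2\Big(\frac{M(F)}c+\omega\Big).$$
Using $\Pr[\tilde y=y]\le W(h^*)+\mathsf{OPT}$, we conclude that
$$(1-2/c)M(F)\le W(h^*)-W(F)+\mathsf{OPT}+6R_0(F).\qquad∎$$

### A.7 Proof of Theorem 10

In each part, $\mathcal H$ contains all binary labelings of three views, and we name examples by their view sets. We give two instances with the same law of $(x,\tilde y)$, in which an example $\{b\}$ of probability $p$ has opposite labels. The learner's prediction at $b$ has the same law in both. So in one of them it has error at least $p$ with probability at least $1/2$.

*Part 1.* Let $p=\mu/(3\alpha\gamma)\le1/3$, and use the following examples.

| Views | Probability | Teacher's label |
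|---|---|---|
| $\{b\}$ | $p$ | $-$ with probability $\gamma$, otherwise $\perp$ |
| $\{a\}$ | $3\gamma p$ | $+$ |
| $\{a,b\}$ | $3\alpha\gamma p=\mu$ | $+$ |
| $\{o\}$ | the remainder | $+$ |

In the first instance all labels are $+$, so $\mathsf{OPT}=0$. The first three examples form one group, and $\{o\}$ forms another. A set separating $a$ from $b$ splits mass $\alpha\cdot3\gamma p$, so expansion holds. The advantage on the first group is at least $2\gamma/(1+6\gamma)\ge\gamma$.

In the second instance each example is its own group, and only $\{b\}$ has label $-$. Expansion is trivial and the advantage is at least $\gamma$. The predictor that labels only $b$ negative has error $\mu$.

*Part 2.* Let $p=\mu/\alpha\le1/4$. The example $\{b\}$ has probability $p$, and the teacher abstains on it. The examples $\{a_+,b\}$ and $\{a_-,b\}$ have probability $\mu$ each. The examples $\{a_+\}$ and $\{a_-\}$ share the remainder equally.

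For each sign $\sigma$, the examples containing $a_\sigma$ belong to a group with $y=\tilde y=\sigma$. The two instances differ in which of these groups $\{b\}$ joins. Each group has probability at least $3/8$ and advantage at least $3/5$.

In the group containing $\{b\}$, a set separating its two views splits mass $\mu=\alpha p$. In the other group all examples share a view, so the minimum in Definition 1 is zero. Labeling each $a_\sigma$ by $\sigma$ and giving $b$ the label of $\{b\}$ has error $\mu$. ∎

### A.8 Proof of Theorem 11

We hide the low-degree Fourier coefficients of a disjunction, an idea used by Feldman (2011) and Chen et al. (2020).

*The instances.* For $I\subseteq[n]$ of size $t$, label $z\in\{\pm1\}^n$ positive if $z_i=-1$ for some $i\in I$. With $\chi_J(z)=\prod_{i\in J}z_i$, define
$$g_I(z)=\frac{\chi_I(z)+\sum_{i\in I}\chi_{I\setminus\{i\}}(z)}{t+1}=\chi_I(z)\,\frac{1+\sum_{i\in I}z_i}{t+1}.$$
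This function has mean zero. It equals $1$ on negative points and has absolute value at most $(t-1)/(t+1)$ on positive points.

Draw $z$ uniformly and *mark* it with probability $(1-g_I(z))/2$. Then negative points are never marked, each positive point is marked with probability at least $1/(t+1)$, and half of all examples are marked.

Let $z^\star=(-1,\dots,-1)$. A marked example has views $\{z,z^\star\}$ and teacher's label $+$. An unmarked example has the single view $z$, and its teacher's label is $-$ with probability $1/4$ and $\perp$ otherwise. In both cases $x^\circ=z$. The target disjunction has error zero.

Make the positive examples one group, and make each negative example its own group. The advantage is at least $1/2-1/8$ on the positive group and is $1/4$ on the others.

To check expansion, we may assume $z^\star\notin S$ by taking complements. Every marked example with $z\in S$ is then split, and $\mathcal U(x)\subseteq S$ requires $z\in S$. So the positive group has expansion $1/(t+1)$.

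*The queries.* Fix a query. Average out $\tilde y$, and write $\psi_1(z)$ and $\psi_0(z)$ for its values on marked and unmarked examples. Its mean is
$$\mathbb E_z\frac{\psi_0+\psi_1}2+\mathbb E_z[g_I\varphi],\qquad\varphi=\frac{\psi_0-\psi_1}2.$$
The oracle answers with the first term, which does not depend on $I$, whenever that answer is valid.

The answer can be invalid only if $\varphi$ has a Fourier coefficient of magnitude above $\tau$ at $I$ or at some $I\setminus\{i\}$. By Parseval's identity there are at most $\tau^{-2}$ such coefficients, and each is relevant to at most $n$ sets $I$.

Fix the learner's randomness and follow its run on these default answers. For all but $Qn/\tau^2$ sets $I$, this is its actual run, so it outputs one fixed predictor. Two distinct target disjunctions disagree on at least a $2^{-t}$ fraction of the cube. The fixed predictor therefore has error below $2^{-t-1}$ for at most one $I$. Averaging over the learner's randomness proves the bound. ∎
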